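# Sharp limits for majorization comparisons of parallel and series systems with non-Archimedean dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** More dispersed component parameters are known to make a parallel system more reliable when the copula is Schur-concave and the marginal distribution function is concave in the parameter. We determine how far this comparison extends for several exchangeable non-Archimedean models. With three or more components, it fails under every Student copula, even for exponential lifetimes. For symmetric generalized hyperbolic copulas in dimension at least three, we find the exact correlation at which Schur-concavity begins. It does not depend on the dimension, and it equals $1/\sqrt2$ for the Laplace copula. For smooth monotone marginal families with full range, we give necessary and sufficient conditions for the comparison under Student and Gaussian copulas with at least three components. We also characterize the families of this kind for which it holds under all exchangeable copulas with a totally positive density. There, concavity is necessary for three or more components, while an explicit weaker condition is optimal for two.

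*Keywords:* parallel systems, series systems, majorization, Schur-concave copulas, elliptical copulas, total positivity.

## 1 Introduction

A basic question in reliability theory is whether a system gains or loses from differences among its components. Pledger and Proschan (1971) answered it, in terms of majorization, for $k$-out-of-$n$ systems with independent components and proportional hazards. Extensions to dependent components have relied mainly on Archimedean copulas (see Li and Fang, 2015; Panja et al., 2021; Arab et al., 2026).

Torrado (2026) gave a general formulation for marginals $F(t,\lambda_i)$. By Theorem 2.1 of that paper, dispersing the $\lambda_i$ improves a parallel system if the copula is Schur-concave and $F$ is monotone and concave in $\lambda$. By Proposition 3.7, log-concavity of $F$ is enough for Archimedean copulas with log-convex generator, which are positively dependent. The assumption on the copula is regarded there as mild, and all Archimedean copulas satisfy it (Durante and Sempi, 2003). This raises two questions. Do the usual elliptical copulas satisfy it? Does positive dependence allow a weaker condition than concavity outside the Archimedean class?

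The closest earlier result is that of Marshall and Olkin (1974): a Schur-concave density has a Schur-concave distribution function. This covers the elliptical laws considered below, but the property need not survive the passage to uniform margins. Positive dependence of elliptical laws is studied by Abdous et al. (2005), Rossell and Zwiernik (2021) and Ansari and Rockel (2024). In particular, Rossell and Zwiernik show that Student laws are not conditionally increasing, and that total positivity in all dimensions essentially forces normality. We know of no earlier characterization of Schur-concavity for the non-Gaussian copulas treated here.

Our main result, Theorem 3.2, answers the first question for exchangeable symmetric generalized hyperbolic copulas. In every dimension $n\ge3$, such a copula is Schur-concave exactly when its correlation parameter $\rho$ reaches an explicit threshold. The threshold is $1/\sqrt2$ for the Laplace copula, is never smaller, and is not reached by any Student copula. The proof reduces all dimensions to a bivariate condition by means of Ehrhard's inequality.

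We also find the optimal marginal conditions in five settings. In each row below, for the regular families defined in Section 2, the comparison holds if and only if $\Gamma(F(t,\lambda))$ is concave in $\lambda$ for every $t$.

| Exchangeable copulas | Components | $\Gamma(u)$ |
|---|---|---|
| All with an MTP$_2$ density | $n\ge3$ | $u$ |
| All with a TP$_2$ density | $n=2$ | $\int_0^u e^{-\arcsin\sqrt s}\,(\sqrt s+\sqrt{1-s})^{-1}ds$ |
| Student with $\nu$ degrees of freedom, any $\rho$ | $n\ge3$ | $T_\nu^{-1}(u)$ |
| Gaussian, $\rho<0$ | $n\ge3$ | $\Phi^{-1}(u)$ |
| Gaussian, $0\le\rho<1$ | $n\ge2$ | $\Gamma_\rho(u)$ in (4.1) |

Here $T_\nu$ and $\Phi$ are the Student and standard normal distribution functions, and we write $\varphi=\Phi'$. Monotonicity is always meant in the weak sense.

Section 2 contains a general criterion and the totally positive case. Normal variance mixtures are treated in Section 3 and Gaussian copulas in Section 4. Section 5 transfers the results to series systems. Three technical lemmas are proved in the Appendix.

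## 2 General results

Let $X_i\sim F(t,\lambda_i)$ and $X_i^*\sim F(t,\lambda_i^*)$, $i=1,\dots,n$, be two sets of lifetimes with the same copula $C$ and with parameters in an open interval $I$. We write $X\ge_{ST}Y$ if $P(X\le t)\le P(Y\le t)$ for all $t$. We say that **$C$ orders $F$** if
$$\boldsymbol\lambda\overset{m}{\ge}\boldsymbol\lambda^*\quad\Longrightarrow\quad X_{n:n}\ge_{ST}X^*_{n:n}.$$
This means that $C(F(t,\lambda_1),\dots,F(t,\lambda_n))$ is Schur-concave in $\boldsymbol\lambda$ for every $t$ (see Definition A.1).

The family is **regular** if, for each $t>0$, the function $h=F(t,\cdot)$ is twice continuously differentiable, has a nonvanishing derivative, and maps $I$ onto $(0,1)$. Exponential, Weibull and gamma distributions are regular in their scale parameter. In proofs we fix $t$ and assume $h'>0$, replacing $\lambda$ by $-\lambda$ if necessary.

**Lemma 2.1.** *Let $C$ be an exchangeable copula.*

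*i) $C$ orders every family that is increasing and concave in $\lambda$ if and only if $C$ is Schur-concave.*

*ii) If $C$ orders a regular family, then so do the margins of $C$.*

*iii) Let $\Gamma$ be continuously differentiable on $(0,1)$ with $\Gamma'>0$, and suppose that*
$$\frac{\partial_1C(\mathbf u)}{\Gamma'(u_1)}\le\frac{\partial_2C(\mathbf u)}{\Gamma'(u_2)}\quad\text{for almost all }\mathbf u\text{ with }u_1>u_2.\tag{2.1}$$
*Then $C$ orders every regular family for which $\Gamma\circ F$ is concave in $\lambda$.*

**Proof.** An increasing Schur-concave function remains Schur-concave when one concave function is applied to all its arguments (Marshall et al., 2011, Section 3.B). This gives sufficiency in i). For necessity, take $F(t,\lambda)=\min(\lambda t,1)$ at $t=1$. For ii), let $h(\lambda_n)\to1$.

For iii), the function $C(\Gamma^{-1}(y_1),\dots,\Gamma^{-1}(y_n))$ is symmetric, increasing and locally Lipschitz. By (2.1), it satisfies $\partial_1\le\partial_2$ almost everywhere on $\{y_1>y_2\}$, so it is Schur-concave. Now substitute $y_i=\Gamma(h(\lambda_i))$. ∎

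A density $c$ is MTP$_2$ (TP$_2$ when $n=2$) if $c(\mathbf x\vee\mathbf y)c(\mathbf x\wedge\mathbf y)\ge c(\mathbf x)c(\mathbf y)$. This property is preserved by products and by marginalization, and it makes the remaining coordinates stochastically increasing in any given one (Karlin and Rinott, 1980). Even this strong form of positive dependence allows no relaxation of concavity.

**Theorem 2.2.** *Let $n\ge3$. A regular family $F$ is ordered by every exchangeable copula with an MTP$_2$ density if and only if $F$ is concave in $\lambda$.*

**Proof.** Such a copula is concave in each argument. Hence, for $u>v$, at points of differentiability and with the other arguments fixed,
$$\partial_1C(u,v)\le\frac{C(u,v)-C(v,v)}{u-v}\le\frac{C(u,u)-C(u,v)}{u-v}\le\partial_2C(u,v).\tag{2.2}$$
The middle step uses exchangeability and the rectangle inequality. Sufficiency follows from Lemma 2.1(iii). This part is a standard argument for componentwise concave copulas, a class studied by Durante and Papini (2009).

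For necessity, fix $\lambda_0$ and choose $0<v<h(\lambda_0)<u<1$ and $p\in(0,1)$. Put
$$J_1=(0,v),\qquad J_2=[v,u],\qquad J_3=(u,1).$$
Let $f_0$ take the values $1,p,0$ on these intervals, and let $f_1=1-f_0$ and $\pi_j=\int_0^1f_j$. Then
$$c(\mathbf x)=\sum_{j=0}^1\pi_j^{1-n}\prod_{i=1}^nf_j(x_i)$$
is an exchangeable copula density. It is MTP$_2$ because $f_j(x)$ is TP$_2$ in $(j,x)$. For $u_1,u_2\in J_2$ and $u_3,\dots,u_n\in J_1$,
$$C(\mathbf u)=\pi_0^{1-n}\,u_3\cdots u_n\,\big(v+p(u_1-v)\big)\big(v+p(u_2-v)\big).$$
Take $u_1=h(\lambda_0+\varepsilon)$ and $u_2=h(\lambda_0-\varepsilon)$. If $C$ orders $F$, this expression has a local maximum at $\varepsilon=0$. Differentiating its logarithm twice gives $h''(\lambda_0)\le p\,h'(\lambda_0)^2/v$. Let $p\to0$. ∎

The construction needs a third component. For two components, the optimal condition lies strictly between concavity and log-concavity. Define
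$$\Gamma_*(u)=\int_0^u\frac{e^{-\arcsin\sqrt s}}{\sqrt s+\sqrt{1-s}}\,ds,\qquad\text{so that}\qquad-\frac{\Gamma_*''(u)}{\Gamma_*'(u)}=\frac1{u+\sqrt{u(1-u)}}.$$

**Theorem 2.3.** *Let $n=2$. A regular family $F$ is ordered by every exchangeable copula with a TP$_2$ density if and only if $\Gamma_*\circ F$ is concave in $\lambda$, that is,*
$$\Big(F+\sqrt{F(1-F)}\Big)\,\frac{\partial^2F}{\partial\lambda^2}\le\Big(\frac{\partial F}{\partial\lambda}\Big)^2.\tag{2.3}$$

**Proof.** Let $0<v<u<1$ and $\Delta=u-v$, with $J_1,J_2,J_3$ as above. Denote the masses of $J_2\times J_1$, $J_2\times J_2$ and $J_2\times J_3$ by $\Delta p$, $\Delta m$ and $\Delta p'$. Then $p+m+p'=1$. The masses of $J_1^2$ and $J_3^2$ are at most $v-\Delta p$ and $1-u-\Delta p'$. Integrating the TP$_2$ inequality over these blocks gives
$$(v-\Delta p)\,m\ge\Delta p^2,\qquad(1-u-\Delta p')\,m\ge\Delta p'^2.\tag{2.4}$$
Put $\zeta=\sqrt{v(1-u)}$. The first inequality says that $mv\ge\Delta p(p+m)$, and the product of the two gives $m\zeta\ge\Delta pp'$. Adding, we obtain $m(v+\zeta)\ge\Delta p$. Since $\zeta\le\sqrt{s(1-s)}$ for $s\in[v,u]$,
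$$p+m\ge p\,\frac{u+\zeta}{v+\zeta}=p\exp\int_v^u\frac{ds}{s+\zeta}\ge p\,\frac{\Gamma_*'(v)}{\Gamma_*'(u)}.$$
By (2.2), $\partial_1C(u,v)\le p$ and $\partial_2C(u,v)\ge p+m$. Thus (2.1) holds, which proves sufficiency.

For necessity, let $u_0=h(\lambda_0)$ be the midpoint of $J_2$, and put $\gamma_0=(\sqrt{u_0}+\sqrt{1-u_0})^{-2}$. Fix $\gamma>\gamma_0$ and set $p=\sqrt{u_0\gamma_0}$, $m=\gamma\Delta$ and $p'=1-p-m$. Spread the masses
$$\begin{pmatrix}v-\Delta p&\Delta p&0\\ \Delta p&\Delta m&\Delta p'\\ 0&\Delta p'&1-u-\Delta p'\end{pmatrix}$$
uniformly over the blocks $J_i\times J_j$. We have $p^2=u_0\gamma_0$ and $(1-p)^2=(1-u_0)\gamma_0$. Hence, for small $\Delta$, the entries are nonnegative and (2.4) holds. The other $2\times2$ minors are clearly nonnegative, so this is an exchangeable TP$_2$ copula. On $J_2^2$ it equals
$$v-\Delta p+p(x-v)+p(y-v)+\gamma(x-v)(y-v).$$
The second derivative test along $(x,y)=(h(\lambda_0+\varepsilon),h(\lambda_0-\varepsilon))$ gives $(p+\gamma\Delta/2)h''\le\gamma h'^2$ at $\lambda_0$. Let $\Delta\to0$ and then $\gamma\to\gamma_0$. Since $p/\gamma_0=u_0+\sqrt{u_0(1-u_0)}$, we obtain (2.3). ∎

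**Example 2.4.** Consider the extended exponential family with tilt parameter $3$, namely $F=(1-e^{-\lambda t})/(1+2e^{-\lambda t})$. Here
$$\frac{h''}{h'^2}=\frac2{1+2h}-\frac1{1-h}.$$
This is at most $1$, and it is positive exactly when $h<1/4$, where $h+\sqrt{h(1-h)}<1$. So $F$ is log-concave and satisfies (2.3), but it is not concave. (The concavity stated in Lemma 5.2(iii) of Torrado, 2026, requires a tilt parameter at most $2$.) Every exchangeable TP$_2$ copula orders $F$ when $n=2$, while for each $n\ge3$ some exchangeable MTP$_2$ copula does not. The log-concave family $(1-e^{-t})^\lambda$ violates (2.3), so it already has a TP$_2$ counterexample with two components.

## 3 Normal variance mixtures for extreme order statistics

Let $\mathbf G$ be a centered Gaussian vector in $\mathbb R^n$ with unit variances and common correlation $\rho\in(-1/(n-1),1)$, and let $\Sigma$ be its covariance matrix. Let $S>0$ be independent of $\mathbf G$. In this section $C$ is the copula of $\mathbf Z=S\mathbf G$, and $Q$ and $q$ are the distribution function and density of $Z_1$. Put
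$$\sigma=\sqrt{1-\rho^2},\qquad\tau=\rho/\sigma,\qquad\|\mathbf x\|^2=\mathbf x^{T}\Sigma^{-1}\mathbf x,$$
$$q_d(r)=E\big[(2\pi S^2)^{-d/2}e^{-r^2/(2S^2)}\big],\qquad\eta_d=-q_d'/q_d,\qquad\eta=\eta_1.$$
Then $q(x)=q_1(|x|)$, and the density of $\mathbf Z$ is proportional to $q_n(\|\mathbf x\|)$.

For $a\ne0$, let $S_a$ have the law of $S$ given $Z_1=a$. This law is proportional to $s^{-1}e^{-a^2/(2s^2)}P(S\in ds)$, so it increases with $|a|$ in the likelihood ratio order. Given $Z_1=a$,
$$(Z_2,\dots,Z_n)\overset{d}{=}\sigma(\tau a\mathbf 1+S_a\mathbf G'),\tag{3.1}$$
where $\mathbf G'$ is a nonsingular centered Gaussian vector with unit variances, independent of $S_a$. We denote the distribution function of (3.1) by $P_a$. We also put $Y_a=S_aN$, with $N$ an independent standard normal variable.

Let $a>b$ be nonzero and $\mathbf z\in\mathbb R^{n-2}$. At the point obtained by applying $Q$ to the coordinates of $(a,b,\mathbf z)$, we have $\partial_1C=P_a(b,\mathbf z)$ and $\partial_2C=P_b(a,\mathbf z)$. A translation of the variable of integration gives
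$$R(a,b,\mathbf z):=\frac{q(b)P_b(a,\mathbf z)}{q(a)P_a(b,\mathbf z)}=\frac{\int_{s\le b,\,\mathbf y\le\mathbf z}q_n(\|(b,s+a-b,\mathbf y)\|)\,ds\,d\mathbf y}{\int_{s\le b,\,\mathbf y\le\mathbf z}q_n(\|(a,s,\mathbf y)\|)\,ds\,d\mathbf y}.\tag{3.2}$$
The two vectors in (3.2) have the same coordinate sum, so
$$\|(a,s,\mathbf y)\|^2-\|(b,s+a-b,\mathbf y)\|^2=\frac{2(a-b)(b-s)}{1-\rho}\ge0.\tag{3.3}$$
Therefore $R\ge1$. This is the result of Marshall and Olkin (1974) in the present setting.

### 3.1 Schur-concavity and the correlation threshold

We say that $Z_2$ is *stochastically increasing in* $Z_1$ if $P(Z_2\le y\mid Z_1=a)$ decreases in $a\neq0$ for every $y$. This bivariate condition controls all dimensions.

**Theorem 3.1.** *The copula $C$ is Schur-concave if $n=2$. It is Schur-concave for every $n$ if $Z_2$ is stochastically increasing in $Z_1$.*

**Proof.** We must show that $P_a(b,\mathbf z)\le P_b(a,\mathbf z)$ for nonzero $a>b$. If $|a|\le|b|$, then $q(a)\ge q(b)$, and the inequality follows from $R\ge1$. It remains to treat $a>|b|$.

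If $n=2$, put $y=(a-\rho b)/\sigma$. This number is positive and exceeds $(b-\rho a)/\sigma$. Since $S_a\ge_{ST}S_b$,
$$P_a(b)\le P(Y_a\le y)\le P(Y_b\le y)=P_b(a).$$

Now let $n$ be arbitrary and let $Z_2$ be stochastically increasing in $Z_1$. The conditional median of $Z_2$ is $\rho a$, so $\tau\ge0$. We claim that
$$P_a\le P_c\ \text{ on }\mathbb R^{n-1}\qquad\text{whenever }a>c>0.\tag{3.4}$$
Fix $\mathbf y\in\mathbb R^{n-1}$ and define
$$\Psi(\mathbf x)=\Phi^{-1}\big(P(\mathbf G'\le\mathbf x)\big),\qquad k(\mu,s)=\mu+s\,\Psi\big((\mathbf y-\mu\mathbf 1)/s\big).$$
By Lemma A.2, $k$ is decreasing in both arguments. Conditioning on $S_a$ in (3.1) gives
$$P_a(\sigma\mathbf y)=P\big(Y_a+\tau a\le k(\tau a,S_a)\big).\tag{3.5}$$

We couple $(Y_a,S_a)$ and $(Y_c,S_c)$ in two steps. First, generate $Y_a$ and $Y_c$ by applying their quantile functions to one uniform variable. The hypothesis gives $Y_c+\tau c\le Y_a+\tau a$. Both laws are symmetric and $|Y_c|\le_{ST}|Y_a|$, so also $|Y_c|\le|Y_a|$.

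Second, given $Y_a$, the law of $S_a$ is proportional to $s^{-2}e^{-(a^2+Y_a^2)/(2s^2)}P(S\in ds)$, and similarly for $c$. Since $c^2+Y_c^2\le a^2+Y_a^2$, the two conditional laws are ordered in likelihood ratio. Using a second, independent uniform variable, we can therefore arrange that $S_c\le S_a$.

Under this coupling, the event in (3.5) implies
$$Y_c+\tau c\le Y_a+\tau a\le k(\tau a,S_a)\le k(\tau c,S_c),$$
which proves (3.4). Finally, for $a>|b|$,
$$P_a(b,\mathbf z)\le P_{|b|}(b,\mathbf z)\le P_b(|b|,\mathbf z)\le P_b(a,\mathbf z).$$
The first step is (3.4). The second is an equality if $b>0$, and it is the case treated at the start if $b<0$. ∎

The copula is *symmetric generalized hyperbolic* when $S^2$ has density proportional to
$$w^{\ell-1}\exp\big(-(\delta^2/w+\alpha^2w)/2\big),\qquad w>0.\tag{3.6}$$
Here $\delta,\alpha\ge0$, with $\delta>0$ if $\ell\le0$ and $\alpha>0$ if $\ell\ge0$. This family contains the Laplace ($\ell=1$, $\delta=0$), variance gamma ($\delta=0$), normal inverse Gaussian ($\ell=-1/2$) and Student ($\alpha=0$, $\ell=-\nu/2$, $\delta^2=\nu$) copulas. Put
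$$L=\sup_{x>0}\eta(x)=\sup_{x>0}\frac{-q'(x)}{q(x)}.$$

**Theorem 3.2.** *Let $C$ be an exchangeable symmetric generalized hyperbolic copula with $n\ge3$. The following are equivalent:*

*i) $C$ orders every family that is increasing and concave in $\lambda$;*

*ii) $C$ is Schur-concave;*

*iii) $Z_2$ is stochastically increasing in $Z_1$;*

*iv) $\alpha>0$, $L<\infty$ and $\rho\ge L/\sqrt{L^2+\alpha^2}$.*

*If $\ell\ge1$, condition iv) reads $\rho\ge1/\sqrt2$. If $\ell<1$, it requires $\rho>1/\sqrt2$. No Student copula satisfies it.*

**Proof.** Lemma 2.1 gives i) ⇔ ii), and Theorem 3.1 gives iii) ⇒ ii).

Assume ii). The trivariate margin is Schur-concave, so its ratio (3.2) satisfies $R(a,b,z)\ge q(b)/q(a)$ for $a>b>0$. Let $z\to-\infty$. By Lemma A.4,
$$q(b)/q(a)\le e^{\alpha\tau^+(a-b)},\qquad\tau^+=\max(\tau,0).$$
Hence $0<L\le\alpha\tau^+$, which is iv).

Assume iv), so that $\tau\ge L/\alpha$. Lemma A.3 gives $\tau\ge1$ and, for $r\ge a>0$,
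$$r\eta(r)\ge a\eta(a),\qquad\tau\eta(r)\ge\min(\tau\eta(a),\tau\alpha)\ge\eta(a).\tag{3.7}$$
By Chebyshev's association inequality, we also have
$$\eta_2(r)=r\,\frac{E[S_r^{-3}]}{E[S_r^{-1}]}\ge rE[S_r^{-2}]=\eta(r).$$
Fix $y$ and consider $P(Z_2\le\sigma y\mid Z_1=a)=P(Y_a\le y-\tau a)$ for $a>0$. On the range $\tau a\le y$ it decreases, because $y-\tau a$ is nonnegative and decreasing while $S_a$ is stochastically increasing. On the range $\tau a\ge y$ it equals
$$\int_{-\infty}^y\frac{q_2(r)}{q(a)}\,d\xi,\qquad\text{where } v=\tau a-\xi\ge0,\quad r=\sqrt{a^2+v^2}.$$
By (3.7), the logarithmic derivative of the integrand with respect to $a$ satisfies
$$\eta(a)-\eta_2(r)\,\frac{a+\tau v}r\le\eta(a)\Big(1-\frac{a^2}{r^2}-\frac vr\Big)=\eta(a)\Big(\frac{v^2}{r^2}-\frac vr\Big)\le0.$$
So the conditional probability decreases on $a>0$. By the symmetry $\mathbf Z\overset d=-\mathbf Z$, it also decreases on $a<0$. Its value at $a>0$ is at most its value at $-a$, because $Y_a\overset d=Y_{-a}$. This proves iii).

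The final assertions follow from Lemma A.3(iv) and from $\alpha=0$ in the Student case. ∎

**Example 3.3.** The Laplace copula with $\rho=0.7$ is Schur-concave in dimension two and in no higher dimension. With $\rho=0.71$ it is Schur-concave in every dimension.

### 3.2 Parallel systems with Student copulas

Let $F$ be regular and put $g=Q^{-1}\circ h$. For Student and Gaussian copulas, $Q$ is smooth and (3.2) holds for all $a>b$. The derivative criterion in Definition A.1 then shows that $C$ orders $F$ if and only if, for every $t$,
$$g'(\lambda_1)\le g'(\lambda_2)\,R\big(g(\lambda_1),g(\lambda_2),\mathbf z\big)\qquad\text{for all }\lambda_1>\lambda_2\text{ and }\mathbf z\in\mathbb R^{n-2}.\tag{3.8}$$

**Theorem 3.4.** *Let $n\ge3$. An exchangeable Student copula with $\nu$ degrees of freedom orders a regular family $F$ if and only if $T_\nu^{-1}\circ F$ is concave in $\lambda$. In particular, it does not order a regular family that increases in $\lambda\in(0,\infty)$ and satisfies $\liminf_{\lambda\to\infty}\lambda^\nu(1-F(t,\lambda))=0$ for some $t$.*

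**Proof.** If $g$ is concave, then (3.8) holds because $R\ge1$. Conversely, pass to $n=3$ by Lemma 2.1(ii) and let $z\to-\infty$ in (3.8). Lemma A.4 gives $R\to1$, so $g'$ is decreasing.

A concave $g$ satisfies $g(\lambda)\le c\lambda$ for $\lambda\ge1$ and some $c>0$. Then $1-h(\lambda)\ge1-T_\nu(c\lambda)\sim c'\lambda^{-\nu}$ with $c'>0$, which proves the second assertion. ∎

This excludes exponential, Weibull and gamma components in their rate parameter, for every $\nu$ and $\rho$. The next example shows that the ratio of the two failure probabilities can be exponentially large in $n$.

**Example 3.5.** Let $n\ge3$, $\rho=0$ and $F=1-e^{-\lambda t}$. Fix $\theta$ with $(n-2)/(n-1)<\theta<1$. Take $\boldsymbol\lambda=(\Lambda,\dots,\Lambda,1,e^{-\theta\Lambda})$, and obtain $\boldsymbol\lambda^*$ by averaging the first $n-1$ coordinates. Put $\xi=-T_\nu^{-1}(F(1,\lambda_n))$, which has order $e^{\theta\Lambda/\nu}$ as $\Lambda\to\infty$.

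The quantity $T_\nu^{-1}(F(1,\lambda))/\xi$ tends to infinity for $\lambda=\Lambda$. It tends to zero for $\lambda=1$ and for $\lambda=\lambda_1^*$. Given $Z_n$, the vector $(Z_1,\dots,Z_{n-1})$ is $\sqrt{(\nu+Z_n^2)/(\nu+1)}$ times a spherical Student vector with $\nu+1$ degrees of freedom. Given $Z_n\le-\xi$, the ratio $|Z_n|/\xi$ has a Pareto limit. Hence, on this event, $(Z_1,\dots,Z_{n-1})/\xi$ has a spherically symmetric limit law with a density. It follows that
$$\frac{P(X_{n:n}\le1)}{P(X^*_{n:n}\le1)}\longrightarrow\frac{1/2}{2^{-(n-1)}}=2^{n-2}.$$
Both probabilities tend to zero. Under any Schur-concave copula their ratio would be at most $1$.

## 4 Gaussian case for extreme order statistics

We now take $S=1$. Put
$$\kappa=\sqrt{\frac{1-\rho}{1+\rho}},\qquad M(x)=\frac{\Phi(x)}{\varphi(x)}=\int_0^\infty e^{rx-r^2/2}\,dr,\qquad\Gamma_\rho(u)=\int_0^{\Phi^{-1}(u)}M(\kappa y)^{-1/\kappa^2}dy.\tag{4.1}$$
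The function $\omega(x)=(\log M)'(x)=x+\varphi(x)/\Phi(x)$ is positive and increasing by the integral formula. It is convex because the normal hazard rate is convex (Sampford, 1953).

**Theorem 4.1.** *Let $C$ be an exchangeable Gaussian copula and let $F$ be regular.*

*i) If $0\le\rho<1$ and $n\ge2$, then $C$ orders $F$ if and only if $\Gamma_\rho\circ F$ is concave in $\lambda$.*

*ii) If $-1/(n-1)<\rho<0$ and $n\ge3$, then $C$ orders $F$ if and only if $\Phi^{-1}\circ F$ is concave in $\lambda$.*

**Proof.** Given $(Z_1,Z_2)=(a,b-r)$, each remaining coordinate has mean $\rho(a+b-r)/(1+\rho)$, and the covariance does not depend on $r$. Let $\chi(r)$ be the conditional probability that these coordinates are at most $\mathbf z$, with $\chi=1$ if $n=2$. Substituting $s=b-r$ in (3.2) and using (3.3), we get
$$R(a,b,\mathbf z)=\frac{\int_0^\infty e^{r(a-b)/(1-\rho)}\chi(r)p(r)\,dr}{\int_0^\infty\chi(r)p(r)\,dr},\qquad p(r)=e^{(r(b-\rho a)-r^2/2)/\sigma^2}.\tag{4.2}$$

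i) Here $\chi$ is increasing. By Chebyshev's association inequality, $R$ is at least its value $R_2$ for $\chi=1$. Writing $a=x+d$ and $b=x-d$,
$$\log R_2=\log\frac{M((a-\rho b)/\sigma)}{M((b-\rho a)/\sigma)}=\frac1\kappa\int_{-d}^d\omega(\kappa x+s/\kappa)\,ds.\tag{4.3}$$
Since $\omega$ is convex and $\kappa\le1$,
$$\log R_2\ge\frac1\kappa\int_{-d}^d\omega(\kappa x+\kappa s)\,ds=\frac1{\kappa^2}\log\frac{M(\kappa a)}{M(\kappa b)}.$$
This is (2.1) for $\Gamma_\rho$, and sufficiency follows.

For necessity, pass to $n=2$, take logarithms in (3.8), divide by $a-b$ and let $\lambda_1\downarrow\lambda_2$. By (4.3),
$$g''\le\kappa^{-1}\omega(\kappa g)\,g'^2,\tag{4.4}$$
which says that $\Gamma_\rho\circ h$ is concave.

ii) Sufficiency follows from $R\ge1$. For necessity, pass to $n=3$. Then $\chi(r)=\Phi(\zeta-cr)$, where $c>0$ is fixed and $\zeta\to-\infty$ as $z\to-\infty$. So $\chi$ is decreasing, and $\chi(\varepsilon)/\chi(\varepsilon/2)\to0$ for each $\varepsilon>0$. The range $r>\varepsilon$ is therefore negligible in both integrals of (4.2), and $R\to1$. By (3.8), $g$ is concave. ∎

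**Remark 4.2.** Log-concavity of $F$ is the case $\kappa=1$ of (4.4). For $\rho>0$ we have $\omega(x)<\kappa^{-1}\omega(\kappa x)$ for all $x$. For $x\le0$ this holds because $\omega$ is positive and increasing, and for $x>0$ because $\varphi/\Phi$ is positive and decreasing. Hence log-concavity is sufficient for Gaussian copulas with $\rho\ge0$, although by Section 2 total positivity alone does not make it so.

## 5 Concluding remarks

We have identified the exchangeable symmetric generalized hyperbolic copulas under which all increasing concave families are ordered, and we have found the exact marginal conditions in five settings.

The reliability function of a series system is $\widehat C(\bar F(t,\lambda_1),\dots,\bar F(t,\lambda_n))$, where $\widehat C$ is the survival copula and $\bar F=1-F$. Our arguments are made at a fixed $t$. Every theorem therefore remains valid with $\widehat C$ and $\bar F$ in place of $C$ and $F$, and with the conclusion $X_{1:n}\le_{ST}X^*_{1:n}$. In Lemma 2.1(i) one uses $\bar F=\min(\lambda/t,1)$. For monotone families, the positive results extend to weak majorization, ordered copulas and ordered families by the argument of Torrado (2026, Theorem 2.1).

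We have not determined the exact marginal condition for generalized hyperbolic copulas with $\alpha>0$, for bivariate Student copulas, or for bivariate Gaussian copulas with $\rho<0$.

## Appendix

**Definition A.1.** We write $\mathbf x\overset m\ge\mathbf y$ if the two vectors have the same sum and, for each $j$, the $j$ largest coordinates of $\mathbf x$ have at least the sum of the $j$ largest coordinates of $\mathbf y$. A function $f$ is Schur-concave if this implies $f(\mathbf x)\le f(\mathbf y)$. A symmetric continuously differentiable function on $I^n$ is Schur-concave if and only if $\partial_1f\le\partial_2f$ whenever $x_1>x_2$ (Marshall et al., 2011, Theorem 3.A.4).

We use the inequality of Ehrhard (1983): for the standard Gaussian measure $\gamma$, convex sets $A,A'$ and $\theta\in[0,1]$,
$$\Phi^{-1}\big(\gamma(\theta A+(1-\theta)A')\big)\ge\theta\,\Phi^{-1}(\gamma(A))+(1-\theta)\,\Phi^{-1}(\gamma(A')).$$
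Part i) of the next lemma is a case of Gaussian isoperimetry. Part ii) is a dilation inequality of the type found by Landau and Shepp (1970) and Sudakov and Tsirelson (1978). We include a proof because our sets need not contain the origin.

**Lemma A.2.** *Let $\mathbf G'$ be a nonsingular centered Gaussian vector in $\mathbb R^d$ with unit variances, and let $\Psi(\mathbf x)=\Phi^{-1}(P(\mathbf G'\le\mathbf x))$. Then:*

*i) $\Psi(\mathbf x+r\mathbf 1)-r$ is increasing in $r\in\mathbb R$;*

*ii) $s\Psi(\mathbf x/s)$ is decreasing in $s>0$.*

**Proof.** By Ehrhard's inequality, $\Psi$ is concave.

i) The probability that $\mathbf G'\le\mathbf x+r\mathbf 1$ fails lies between $1-\Phi(r+\min_jx_j)$ and $d$ times this number. Hence $\Psi(\mathbf x+r\mathbf 1)/r\to1$ as $r\to\infty$. By concavity, the slope in $r$ is everywhere at least $1$.

ii) Write $\mathbf G'=B\mathbf N$ with $\mathbf N$ standard normal, and let $A=\{\mathbf v:B\mathbf v\le\mathbf x\}$. This is a closed convex set with nonempty interior, and $\Psi(r\mathbf x)=\Phi^{-1}(\gamma(rA))$ for $r>0$. Let $\beta$ be the distance from $0$ to $\partial A$, taken with a minus sign if $0\notin A$. A supporting half-space at a nearest boundary point gives $\Psi(r\mathbf x)\le r\beta$.

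If $\beta>0$, then $A$ contains the centered ball of radius $\beta$, so $1-\gamma(rA)\le e^{-r^2\beta^2/2+o(r^2)}$. If $\beta\le0$, then for each $\varepsilon>0$ the set $A$ contains a ball whose points have norm at most $|\beta|+\varepsilon$. In that case $\gamma(rA)\ge e^{-r^2(|\beta|+\varepsilon)^2/2+o(r^2)}$. In both cases $\Psi(r\mathbf x)/r\to\beta$ as $r\to\infty$.

Thus $s\Psi(\mathbf x/s)$ is a concave function of $s$ that tends to its supremum as $s\downarrow0$. It is therefore decreasing. ∎

**Lemma A.3.** *Under (3.6):*

*i) $\eta_d(x)\to\alpha$ as $x\to\infty$, for every $d$.*

*If moreover $\alpha>0$, then:*

*ii) $x\eta(x)$ is increasing on $(0,\infty)$;*

*iii) $\eta(y)\ge\min(\eta(x),\alpha)$ for $y\ge x>0$;*

*iv) $L=\alpha$ if $\ell\ge1$, and $L>\alpha$ if $\ell<1$.*

**Proof.** Put $r=\sqrt{x^2+\delta^2}$.

i) If $\alpha=0$, then $\eta_d(x)=(d-2\ell)x/r^2\to0$. If $\alpha>0$, then $q_d(x)$ is proportional to $r^{\ell-d/2}K_{\ell-d/2}(\alpha r)$, where $K_\mu$ is the modified Bessel function of the second kind. Hence
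$$\eta_d(x)=\alpha\,\frac xr\,\frac{K_{\ell-d/2-1}(\alpha r)}{K_{\ell-d/2}(\alpha r)}.\tag{A.1}$$
The claim follows from $K_\mu(z)=\sqrt{\pi/(2z)}\,e^{-z}\big(1+(4\mu^2-1)/(8z)+O(z^{-2})\big)$.

ii) The variable $W=S_x^2$ has density proportional to $w^{\ell-3/2}e^{-(r^2/w+\alpha^2w)/2}$, and $\eta(x)=xE[1/W]$. Thus $x\eta(x)=(x^2/r^2)E[V]$, where $V=r^2/W$ has density proportional to $v^{-\ell-1/2}e^{-v/2-\alpha^2r^2/(2v)}$. This law increases with $r$ in the likelihood ratio order, so both factors increase with $x$.

iii) Differentiation gives $\eta'=\eta/x+\eta^2-x^2E[W^{-2}]$. The derivative of the density of $W$ integrates to zero, so $r^2E[W^{-2}]=\alpha^2-(2\ell-3)\eta/x$. Therefore, at any point where $\eta(x)=c$,
$$\frac{r^2}x\,\eta'(x)=\frac{\delta^2c}{x^2}+\frac{\delta^2c^2}x+2(\ell-1)c+(c^2-\alpha^2)x.\tag{A.2}$$
For fixed $c\in(0,\alpha)$, the right side is strictly decreasing in $x$. Suppose that $\eta(y)<c<\min(\eta(x),\alpha)$ for some $y>x$. By i), there are points $x_1<y<x_2$ with $\eta(x_1)=\eta(x_2)=c$ and $\eta'(x_1)\le0\le\eta'(x_2)$. This contradicts (A.2).

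iv) The value $K_\mu(z)$ increases with $|\mu|$. For $\ell\ge1$ we have $|\ell-3/2|\le\ell-1/2$, so (A.1) gives $\eta\le\alpha$, and $L=\alpha$ by i). For $\ell<1$, the expansion above gives $\eta(x)=\alpha+(1-\ell)/x+O(x^{-2})$, so $L>\alpha$. ∎

**Lemma A.4.** *Under (3.6), with $n=3$ and $a>b$,*
$$\lim_{z\to-\infty}R(a,b,z)=e^{\alpha\tau^+(a-b)}.$$

**Proof.** In (3.2), put $r=\|(a,s,y)\|$ and $r'=\|(b,s+a-b,y)\|$. For $z<0$, on the domain of integration,
$$r'\ge|y|\ge|z|,\qquad0\le r-r'\le\|(a-b,b-a,0)\|.$$
By Lemma A.3(i), the ratio of the two integrands is $\exp(\alpha(r-r')+o(1))$, uniformly as $z\to-\infty$. This settles the case $\alpha=0$.

Let $\alpha>0$. Substitute $s=b+|z|s'$ and $y=|z|y'$, so that the domain becomes $D=\{s'\le0,\ y'\le-1\}$. Put $J=\|(0,s',y')\|$. Then $r=|z|J+O(1)$ and $\log q_3(r)=-(\alpha+o(1))|z|J$, uniformly on $D$. Conditioning the second Gaussian coordinate on the other two shows that, for a constant $c>0$,
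$$J^2=\frac{y'^2}{\sigma^2}+c\Big(s'-\frac{\rho y'}{1+\rho}\Big)^2.$$
So $J$ is a norm of $(s',y')$ with a unique minimizer on $D$, namely $y'=-1$, $s'=-\rho^+/(1+\rho)$. By Laplace's principle, the probability measure on $D$ with density proportional to $q_3(r)$ converges weakly to the point mass at this minimizer.

The ratio $R$ is the mean of $\exp(\alpha(r-r')+o(1))$ under that measure. By (3.3),
$$r-r'\longrightarrow\frac{(a-b)|s'|}{(1-\rho)J}$$
uniformly on $D$, and the limit is bounded and continuous. At the minimizer it equals $0$ if $\rho\le0$. If $\rho>0$, then $J=1/\sigma$ there, and the limit equals $(a-b)\tau$. ∎
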